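# Policy Iteration with Bounded Expansion in Continuous Time and Space: The Limit Is Optimal Exactly When It Is Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy iteration (PI) for reinforcement learning (RL) in continuous time and space produces an increasing sequence of value functions, whose limit need not be optimal. Lee and Sutton proved optimality when the limit is a differentiable value function and the PI mapping is continuous. We replace the hypothesis on the mapping by one on the generated policies: along a subsequence, the positive part of the closed-loop divergence has locally bounded mass. This permits arbitrarily steep and even discontinuous policies. Under this condition, PI converges locally uniformly to the optimal value function if and only if its limit is continuous, and almost everywhere if and only if its limit has a continuous version. If the state can move in every direction, failure occurs only through jumps across hypersurfaces, whose area we bound with a sharp constant. A second criterion allows unbounded mass and assumes nothing about the limit. Finally, the bounded-mass condition is sharp: in a smooth planar problem, arbitrarily slow growth of the mass allows PI to converge uniformly to a smooth, admissible, suboptimal value function.

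**Keywords:** policy iteration, reinforcement learning, continuous time, continuous space, convergence, discontinuous policies, bounded variation, Hamilton-Jacobi-Bellman

## 1 Introduction

Many RL methods rest on PI, in which a critic evaluates the current policy and an actor improves it greedily. In a discounted Markov decision process, every such step contracts the error. In continuous time and space (CTS), the actor uses the *gradient* of the value function (VF). The VFs still increase to a limit, but monotonicity does not control their gradients, so the limit may fail to solve the Hamilton-Jacobi-Bellman (HJB) equation.

Diffusion or discretization removes this difficulty, and geometric convergence is known for viscous equations [7, 8] and semi-discrete schemes [4, 15]. For the undiscretized deterministic method, which goes back at least to [10], the closest result is Theorem 1 of Lee and Sutton [11]. Assuming a differentiable optimal VF and uniqueness for the HJB equation, it gives convergence in an unspecified metric. It gives locally uniform convergence if also

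- (a) the limit is the continuously differentiable VF of an admissible policy;
- (b) the PI mapping is continuous in the uniform pseudometric of every compact set.

Later criteria assume that the value gradients converge locally uniformly [12] or are equicontinuous [9]. These criteria, like (a), force a differentiable limit. For undiscounted stabilization with quadratic action costs, well-posedness is studied in [6], and uniform convergence is stated in [13]. Section 5 shows that no unconditional convergence theorem holds in the general RL framework.

Condition (b) is restrictive. Consider $\dot x=u\in\mathbb R^2$ with reward $-|x|^2-|u|^2$ and discount rate $\lambda$. PI acts on the coefficients of the VF $-p_1x_1^2-p_2x_2^2$ by the strictly convex map $p\mapsto(1+p^2)/(\lambda+2p)$. For large $p$, the VFs with coefficients $(p,p)$ and $(p+1,p-1)$ agree at $(1,1)$, but their images do not. Thus (b) fails on a one-point set.

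In this work, we replace (b) by a bound on the total rate at which the closed loop expands volume. We then weaken (a) to continuity, which is necessary and sufficient (Theorem 1). No optimal policy, differentiable optimal VF, or uniqueness for the HJB equation is assumed. We also treat unbounded expansion (Theorem 2), and show that a smooth admissible limit does not by itself imply optimality (Theorem 3). The proofs borrow the div-curl viewpoint of [14], the truncation technique of [3, 5], and the chain-rule test for special functions of bounded variation in [1].

Our conditions concern the generated sequence and are not derived from the model data. We do not claim that (b) implies them, and unlike [11] we need the Lipschitz and growth conditions of Section 2.

## 2 RL Problem and Policy Iteration in CTS

The state space is $\mathcal X\doteq\mathbb R^n$. The action space $\mathcal U\subseteq\mathbb R^m$ is locally compact, for example a manifold or a finite set. The environment is $\dot X_t=f(X_t,U_t)$ with $f$ continuous, and the reward $R(x,u)$ is continuous and bounded above. For a discount factor $\gamma\in(0,1)$, put $\lambda\doteq-\ln\gamma$ and
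$$v_*(x)\doteq\sup\int_0^\infty e^{-\lambda t}R(X_t,U_t)\,dt .$$
The supremum is over trajectories on $[0,\infty)$ with $X_0=x$ whose actions are measurable and stay in a compact subset of $\mathcal U$ on each bounded time interval. Gradients are row vectors, balls are open, and
$$h(x,u,p)\doteq R(x,u)+pf(x,u),\qquad H(x,p)\doteq\sup_{u\in\mathcal U}h(x,u,p).$$

A **run** of PI consists of Borel policies $\pi_i:\mathcal X\to\mathcal U$ and locally Lipschitz functions $v_i$ such that
$$v_0\le v_1\le\cdots\le v_* \tag{1}$$
and, for almost every (a.e.) $x$,
$$\text{Policy evaluation:}\quad \big|h(x,\pi_i(x),\nabla v_i(x))-\lambda v_i(x)\big|\le\varepsilon_i(x), \tag{2}$$
$$\text{Policy improvement:}\quad h(x,u,\nabla v_i(x))\le h(x,\pi_{i+1}(x),\nabla v_i(x))+\varepsilon_i(x)\quad\forall u\in\mathcal U. \tag{3}$$
Here the errors $\varepsilon_i\ge0$ tend to zero in $L^1_{\rm loc}$. We write $\hat v\doteq\lim_i v_i$.

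A run is **classical** if each $\pi_i$ is continuous with unique global forward trajectories, $v_i$ is its VF and is $C^1$, and (3) holds with $\varepsilon_i=0$. Algorithm 1 of [11] generates such sequences, and for them (1) and (2) are automatic. Indeed, differentiating the Bellman equation gives (2) with $\varepsilon_i=0$. Then (3) gives, along the trajectories of $\pi_{i+1}$,
$$v_i(x)\le\int_0^Te^{-\lambda t}R(X_t,U_t)\,dt+e^{-\lambda T}v_i(X_T).$$
Since $v_i\le\sup R/\lambda$, letting $T\to\infty$ yields $v_i\le v_{i+1}\le v_*$.

**Assumption 1.** *(Regularity) $f$ is locally Lipschitz in $x$, uniformly on compact sets of actions, and $v_*$ is continuous.*

**Assumption 2.** *(Growth) For each ball $B$, all actions $\pi_i(x)$ with $x\in B$ and $i\geq0$ lie in a compact set $K_B\subseteq\mathcal U$. Moreover, $v_0(x)\ge-c_0(1+|R(x,u)|)$ for some constant $c_0$ and all $(x,u)$.*

Both assumptions hold for every classical run if $\mathcal U$ is compact, $R$ is bounded, and $f$ is Lipschitz in $x$ uniformly in $u$, as in the pendulum task of [11]. In that case $v_*$ is continuous because finite-horizon returns are locally equicontinuous and their tails are uniformly small.

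Write $f^u\doteq f(\cdot,u)$ and $R^u\doteq R(\cdot,u)$. For a locally bounded measurable $z$, let $\nabla z\,f^u$ denote the distribution $\rho\mapsto-\int z\operatorname{div}(\rho f^u)\,dx$. We need a distributional form of the usual verification argument.

**Lemma 1.** *Under Assumptions 1 and 2, suppose that*
$$R^u+\nabla\hat v\,f^u-\lambda\hat v\le0\quad\text{in distributions, for every }u\in\mathcal U. \tag{4}$$
*Then $\hat v=v_*$ a.e.*

*Proof.* Fix $u$, and let $w_\delta\doteq\hat v*k_\delta$ for a standard mollifier $k_\delta$. The commutator lemma [5, Lemma II.1] states that, for a locally Lipschitz vector field $b$ and a locally bounded $z$,
$$(\nabla z\,b)*k_\delta-\nabla(z*k_\delta)\,b\to0\quad\text{in }L^1_{\rm loc}.$$
Hence $e_\delta\doteq(R^u+\nabla w_\delta f^u-\lambda w_\delta)_+\to0$ in $L^1_{\rm loc}$. Wherever the flow $\Phi$ of $f^u$ exists up to time $t$,
$$w_\delta(x)\ge\int_0^te^{-\lambda s}(R^u-e_\delta)(\Phi_sx)\,ds+e^{-\lambda t}w_\delta(\Phi_tx).$$
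On compact subsets of this domain, the maps $\Phi_s$, $0\le s\le t$, are uniformly bi-Lipschitz. They therefore preserve null sets and $L^1$ convergence. Letting $\delta\to0$ gives the same inequality a.e., with $\hat v$ in place of $w_\delta$ and without $e_\delta$.

Concatenate these inequalities and use $\hat v\ge v_0$. For each step function $U$ on $[0,T]$,
$$\hat v(x)\ge\int_0^Te^{-\lambda t}R(X_t,U_t)\,dt+e^{-\lambda T}v_0(X_T) \tag{5}$$
for a.e. $x$ from which the trajectory exists.

Choose a countable set of actions that is dense in each member of a compact exhaustion of $\mathcal U$. Outside one null set of states, (5) holds for all rational $T$ and all step functions with these values and rational switching times. Any allowed action trajectory on $[0,T]$ is an a.e. limit of such functions with values in one compact set. By Gronwall's inequality, the corresponding state trajectories eventually exist and converge uniformly. Thus, outside the same null set, (5) holds for every trajectory and, by continuity, every $T$.

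If the return is finite, then $e^{-\lambda t}(1+|R(X_t,U_t)|)$ is integrable, so it tends to zero along some sequence $T_k\to\infty$. By Assumption 2 and (5), $\hat v(x)$ is at least this return. Hence $\hat v\ge v_*$ a.e., and (1) gives equality. ∎

## 3 Policy Iteration with Bounded Expansion

Let $f_i(x)\doteq f(x,\pi_i(x))$. If the distribution $\operatorname{div}f_i$ is a signed Radon measure on a ball $B$, we call its positive part $\mu_i$ the **expansion** of $\pi_i$. Otherwise we set $\mu_i(B)\doteq\infty$. For a smooth closed loop,
$$\mu_i(B)=\int_B(\operatorname{div}f_i)_+\,dx .$$

**Assumption 3.** *(Bounded expansion) $\liminf_{i\to\infty}\mu_i(B)<\infty$ for every ball $B$.*

Adding a locally Lipschitz drift changes $\mu_i(B)$ by a bounded amount, so this condition is partially model-free. When $f$ is locally Lipschitz in $(x,u)$, it holds if a subsequence of the policies has locally bounded total variation. Two examples are:

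- policies with finitely many actions whose switching surfaces have locally bounded area;
- clipped ReLU networks of a fixed architecture, with arbitrary weights, since these have a bounded number of monotone pieces on every line.

We use the following facts from [2, Sections 3.9 and 3.10]. For $z\in BV_{\rm loc}$, the derivative is a sum of three mutually singular measures,
$$Dz=\nabla z\,dx+D^cz+(z^+-z^-)\,\nu\,\mathcal H^{n-1}|_J .$$
Here $D^cz$ is the Cantor part, $\mathcal H^{n-1}$ is Hausdorff measure, and $J$ is the jump set, with traces $z^+>z^-$ and unit normal $\nu$ pointing toward $z^+$. One writes $z\in SBV_{\rm loc}$ if $D^cz=0$. For Lipschitz $T\in C^1(\mathbb R)$, the Cantor and jump parts of $DT(z)$ are
$$T'(\tilde z)\,D^cz\qquad\text{and}\qquad\big(T(z^+)-T(z^-)\big)\,\nu\,\mathcal H^{n-1}|_J, \tag{6}$$
where $\tilde z$ is the approximate limit of $z$, defined $|D^cz|$-a.e. [2, Theorem 3.96].

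We can now state the main result.

**Theorem 1.** *Every run satisfying Assumptions 1–3 has the following properties.*

- (Q1) *For every $\psi\in W^{1,1}_{\rm loc}$, the HJB equation $H(x,\nabla\psi)=\lambda\psi$ holds a.e. on the set $\{\psi=\hat v\}$.*
- (Q2) *$v_i\to v_*$ a.e. if and only if $\hat v$ agrees a.e. with a continuous function. This is the case whenever $\hat v\in W^{1,1}_{\rm loc}$.*
- (Q3) *$v_i\to v_*$ uniformly on compact sets if and only if $\hat v$ is continuous.*
- (Q4) *Suppose also that $\kappa(x,\nu)\doteq\sup_u\nu f(x,u)>0$ for all $x$ and all unit row vectors $\nu$. Then $\hat v\in SBV_{\rm loc}$, and $v_i\to v_*$ a.e. if and only if the jump set $J$ of $\hat v$ satisfies $\mathcal H^{n-1}(J)=0$. On each ball, every weak-$*$ limit $\mu$ of a bounded subsequence of $\{\mu_i\}$ satisfies*
$$\kappa(x,\nu(x))\,\mathcal H^{n-1}|_J\le\mu . \tag{7}$$

In the setting of (Q4), PI therefore converges a.e. unless the expansion concentrates on a hypersurface.

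The proof truncates two consecutive VFs around the same function before comparing them. Fix a $C^1$ function $T_1$ with $0\le T_1'\le1$, with $T_1(s)=s$ for $|s|\le1$, and with $T_1(s)=\pm3/2$ for $\pm s\ge2$. Put $T_\delta(s)\doteq\delta T_1(s/\delta)$. Fix a ball $B$ and a bounded subsequence of $\{\mu_i\}$ converging weakly-$*$ on $B$ to $\mu$. Let $H_B(x,p)\doteq\max_{u\in K_B}h(x,u,p)$.

**Lemma 2.** *For all $\psi\in W^{1,1}(B)$, $\delta>0$ and $u\in\mathcal U$,*
$$T_\delta'(\hat v-\psi)\big(h(\cdot,u,\nabla\psi)-\lambda\hat v\big)+\nabla\big[T_\delta(\hat v-\psi)\big]f^u\le3\delta\,\mu \tag{8}$$
*in distributions on $B$. For each nonnegative $\rho\in C_c^\infty(B)$, there is a constant $C_\rho$, independent of $\delta$, such that*
$$\int\rho\,T_\delta'(\hat v-\psi)\big(\lambda\hat v-H_B(\cdot,\nabla\psi)\big)\,dx\le C_\rho\,\delta . \tag{9}$$

*Proof.* Suppose $\operatorname{div}f_i$ is a measure on $B$. For smooth $z\ge0$, integration by parts gives
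$$-\int\rho\,\nabla z\,f_i\,dx\le\int\rho z\,d\mu_i+\int z\,\nabla\rho\,f_i\,dx . \tag{10}$$
Since $f_i$ is bounded on $B$, mollification extends (10) to Lipschitz $z\geq0$. It also extends it to $z\in W^{1,1}(B)$ with $0\le z\le3\delta$, provided the first term on the right is replaced by $3\delta\int\rho\,d\mu_i$.

Put $t_i\doteq T_\delta(v_i-\psi)$ and $\chi_i\doteq T_\delta'(v_i-\psi)$. By the chain rule, a.e. and for all actions $a$,
$$\chi_i\,h(\cdot,a,\nabla v_i)=\chi_i\,h(\cdot,a,\nabla\psi)+\nabla t_i\,f^a. \tag{11}$$
Multiply (3) by $\chi_i$, and multiply (2) at index $i+1$ by $\chi_{i+1}$. Combining the results with (11) gives
$$\begin{aligned}
&\chi_i\,h(\cdot,u,\nabla\psi)-\lambda\chi_{i+1}v_{i+1}+\nabla t_i\,f^u\\
&\qquad\le(\chi_i-\chi_{i+1})\,h(\cdot,\pi_{i+1},\nabla\psi)-\nabla(t_{i+1}-t_i)\,f_{i+1}+\varepsilon_i+\varepsilon_{i+1}.
\end{aligned}$$
Integrate against $\rho$, and let $i+1\to\infty$ along the chosen subsequence. We have $t_i\to T_\delta(\hat v-\psi)$ and $\chi_i\to T'_\delta(\hat v-\psi)$ boundedly a.e. Hence the left side tends to the left side of (8), tested against $\rho$.

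By Assumption 2, $|h(\cdot,\pi_{i+1},\nabla\psi)|\le C(1+|\nabla\psi|)$ on $B$. The first term on the right thus vanishes by dominated convergence, and the errors vanish by definition. By (1), the function $z=t_{i+1}-t_i$ lies in $[0,3\delta]$ and tends to zero a.e. By (10), the remaining term has upper limit at most $3\delta\int\rho\,d\mu$. This proves (8).

Next, (2) and (11) give
$$\chi_i\big(\lambda v_i-H_B(\cdot,\nabla\psi)\big)\le\nabla t_i\,f_i+\varepsilon_i .$$
Applying (10) to $z=3\delta/2-t_i$ yields
$$\int\rho\,\nabla t_i\,f_i\,dx\le3\delta\Big(\int\rho\,d\mu_i+\sup_B|f_i|\int|\nabla\rho|\,dx\Big).$$
Passing to the limit along the subsequence proves (9). ∎

*Proof of Theorem 1.* **(Q1).** As $\delta\to0$, $T_\delta\to0$ uniformly, while $T_\delta'$ tends boundedly to the indicator of $\{0\}$. Thus (8) gives $h(\cdot,u,\nabla\psi)\le\lambda\psi$ a.e. on $B\cap\{\psi=\hat v\}$. Using a countable dense set of actions, we get $H(\cdot,\nabla\psi)\le\lambda\psi$ a.e. on that set. Similarly, (9) gives $\lambda\psi\le H_B(\cdot,\nabla\psi)\le H(\cdot,\nabla\psi)$ a.e. there. The ball $B$ is arbitrary.

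**(Q2).** Necessity follows from the continuity of $v_*$. Conversely, suppose $\hat v$ has a continuous version. Given $\delta$, choose a smooth $\psi$ with $|\hat v-\psi|<\delta$ a.e. on $B$. The truncation in (8) is then inactive, so
$$R^u+\nabla\hat v\,f^u-\lambda\hat v\le3\delta\,\mu\quad\text{on }B.$$
Letting $\delta\to0$ gives (4), and Lemma 1 applies. If instead $\hat v\in W^{1,1}_{\rm loc}$, then (4) follows from (Q1) with $\psi=\hat v$.

**(Q3).** If $\hat v$ is continuous, then (Q2) and the continuity of $v_*$ give $\hat v=v_*$ everywhere. Dini's theorem makes the convergence uniform on compact sets. The converse is immediate.

**(Q4).** Take $\psi=0$ and $\delta>\sup_B|\hat v|$ in (8). Each distribution $\nabla\hat v\,f^u$ is then bounded above by a Radon measure, so it is itself a signed Radon measure.

Since $\kappa>0$, near any point there are actions $u_1,\dots,u_n$ whose vector fields are linearly independent. Write the $j$th coordinate vector there as $\sum_kc_{jk}f^{u_k}$, with Lipschitz coefficients $c_{jk}$. For test functions $\rho$ supported in this neighborhood,
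$$-\int\hat v\,\partial_j\rho\,dx=-\sum_k\int\hat v\operatorname{div}(\rho\,c_{jk}f^{u_k})\,dx=\sum_k\int\rho\,c_{jk}\,d(\nabla\hat v\,f^{u_k}).$$
The last equality follows by mollifying $\rho c_{jk}$. Hence $\hat v\in BV_{\rm loc}$.

Now take $\psi$ to be a constant $c$. Then (8) is an inequality between measures. Since $\mu\ge0$, it holds separately for the mutually singular Cantor and jump parts of its left side, which are given by (6).

For the Cantor part, we obtain $D^c\hat v\,f^u\le3\delta\mu$ on the set where the approximate limit of $\hat v$ is within $\delta$ of $c$. As $c$ ranges over the rationals, these sets cover $|D^c\hat v|$-almost all of $B$. The inequality therefore holds on $B$, and $\delta\to0$ gives $D^c\hat v\,f^u\le0$. Write $D^c\hat v=\nu_c|D^c\hat v|$ with $|\nu_c|=1$. Using a countable dense set of actions, we get $\kappa(x,\nu_c(x))\le0$ for $|D^c\hat v|$-a.e. $x$. Hence $D^c\hat v=0$.

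For the jump part, consider the subset of $J\cap B$ where $\hat v^-<c-2\delta$ and $\hat v^+>c+2\delta$. There $T_\delta(\hat v-c)$ jumps by exactly $3\delta$. Dividing (8) by $3\delta$ gives $(\nu f^u)_+\,\mathcal H^{n-1}\le\mu$ on that subset. These subsets cover $J\cap B$ as $c$ and $\delta>0$ range over the rationals. The inequality passes to a maximum over finitely many actions by partitioning $J$, and then to a countable dense set of actions by monotone convergence. This proves (7).

Finally, if $\mathcal H^{n-1}(J)=0$, then $\hat v\in W^{1,1}_{\rm loc}$, and (Q2) applies. Conversely, if $\hat v=v_*$ a.e., then $J$ is empty because $v_*$ is continuous. ∎

## 4 Extensions to Unbounded Expansion and Off-Policy Methods

If the expansion does not concentrate too quickly, both Assumption 3 and the condition on $\hat v$ can be removed. For a ball $B$ and $c>0$, define the least volume that carries expansion $c$:
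$$\tau_i(B,c)\doteq\min\Big\{|B|,\ \inf\{|A|:A\subseteq B\text{ Borel},\ \mu_i(A)\ge c\}\Big\}.$$
Set $\tau_i(B,c)\doteq0$ if $\operatorname{div}f_i$ is not a measure on $B$.

**Theorem 2.** *Let a run satisfy Assumptions 1 and 2, and suppose that*
$$\sum_i\tau_i(B,c)=\infty\quad\text{for every ball }B\text{ and every }c>0. \tag{12}$$
*Then $v_i\to v_*$ a.e. The convergence is uniform on compact sets if and only if $\hat v$ is continuous. When $\mu_i=D_i\,dx$, condition (12) holds if, on each ball $B$, either*

- *a subsequence of $\{D_i\}$ is uniformly integrable; or*
- *$\sum_i\big(1+\|D_i\|_{L^p(B)}\big)^{-q}=\infty$ for some $p\in(1,\infty]$, where $1/p+1/q=1$.*

*Proof.* Put $d_i\doteq v_{i+1}-v_i\ge0$. By (2) and (3),
$$h(\cdot,u,\nabla v_i)-\lambda v_{i+1}\le-\nabla d_i\,f_{i+1}+\varepsilon_i+\varepsilon_{i+1}. \tag{13}$$
Fix a nonnegative $\rho\in C_c^\infty(B)$ and $M>\sup\rho\,(\hat v-v_0)$. The functions $z_i\doteq\rho d_i/M$ satisfy $\sum_iz_i\le1$, so the numbers $m_i\doteq\int z_i\,dx$ are summable. Given $c>0$, (12) implies that $m_i<\tau_{i+1}(B,c)$ for infinitely many $i$.

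We claim that $\int z_i\,d\mu_{i+1}<c$ for these $i$. If $m_i=0$, then $z_i=0$ by continuity. Otherwise, let $D$ be the density of the absolutely continuous part of $\mu_{i+1}$. Choose $b\ge0$ and $A\subseteq B$ with
$$|A|=m_i,\qquad\{D>b\}\subseteq A\subseteq\{D\ge b\}.$$
Integrating $(1_A-z_i)(D-b)\ge0$ gives $\int z_iD\,dx\le\int_AD\,dx$. Enlarge $A$ by a null set that carries the singular part of $\mu_{i+1}$. Then $\int z_i\,d\mu_{i+1}\le\mu_{i+1}(A)<c$, as claimed.

Test (13) against $\rho$, apply (10) with $z=d_i$, and pass to the limit along these indices. This gives
$$\big\langle R^u+\nabla\hat v\,f^u-\lambda\hat v,\ \rho\big\rangle\le Mc .$$
Since $c$ is arbitrary, (4) holds and Lemma 1 applies. The statement on uniform convergence follows as in (Q3).

Uniform integrability bounds $\tau_i(B,c)$ away from zero along the subsequence. In the $L^p$ case, Hölder's inequality gives
$$\tau_i(B,c)\ge\min\big\{|B|,\ c^q(1+\|D_i\|_{L^p(B)})^{-q}\big\}.$$
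Either condition therefore implies (12). ∎

Inequality (13) also gives (4) directly when $\nabla d_i\to0$ in $L^1_{\rm loc}$ along a subsequence. This recovers the gradient criteria of [9, 12] in the present setting.

The four off-policy methods of [11] (API, QPI, EPI and CPI) generate classical runs under the hypotheses of [11, Theorem 2]. Theorems 1 and 2 above apply to those runs without change.

## 5 Examples: Sharpness of the Conditions

Both constructions below are classical runs. They use the freedom in Algorithm 1 of [11] to choose among tied greedy actions.

**Example 1.** Let $y_\infty\ge0$, let $\ell_1,\ell_2,\dots>0$ be summable, and put $y_i\doteq y_\infty+\sum_{j>i}\ell_j$. Take $n=1$, $\mathcal U=[-1,1]$ and $f=u$. Let $R=R_0(x)$ be smooth, bounded, even, nondecreasing in $|x|$, and zero exactly on $[-y_0,y_0]$. Then
$$v_*(x)=\int_0^\infty e^{-\lambda t}R_0(|x|+t)\,dt>0 .$$
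Let $\phi(s)=3s^2-2s^3$ on $[0,1]$, extended by constants. Define $\pi_0\doteq0$ and, for $i\ge1$,
$$\pi_i(x)\doteq\operatorname{sgn}(x)\,\phi\big((|x|-y_i)/\ell_i\big).$$

The VF $v_i$ is even, nondecreasing in $|x|$, and zero on $[-y_i,y_i]$. The function $v_0=R_0/\lambda$ is smooth. For $i\ge1$ and $x>y_i$, we have $v_i'=(\lambda v_i-R_0)/\pi_i$. As $\xi=x-y_i\downarrow0$, the speed $\pi_i$ is of order $\xi^2$, so $v_i=O(e^{-b_i/\xi})$ for some $b_i>0$. Hence $v_i\in C^1$. Since $\pi_{i+1}=\operatorname{sgn}x$ wherever $v_i'\ne0$, the run is classical.

For $|x|\ge y_{i-1}$ we have $v_i=v_*$. The limit therefore equals $v_*$ for $|x|>y_\infty$ and vanishes elsewhere. Also,
$$\mu_i(\mathbb R)=2,\qquad\|D_i\|_{L^p}\le3\,\ell_i^{-1/q}\qquad(i\geq1).$$
Three conclusions follow.

- If $y_\infty>0$, PI fails on an interval, and $\mu_i$ tends to the sum of unit masses at $\pm y_\infty$. Since $\kappa=1$, equality holds in (7).
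- Given $K_i>0$ with $\sum_iK_i^{-q}<\infty$, take $\ell_i=(3/K_i)^q$ and $y_\infty>0$. This is a failing run with $\|D_i\|_{L^p}\le K_i$. The $L^p$ condition of Theorem 2 is thus sharp for every $p\in(1,\infty]$.
- If $y_\infty=0$, PI converges to the nondifferentiable $v_*$ at every point except $0$. Thus "a.e." cannot be removed from (Q2).

The next result shows that Assumption 3 cannot be relaxed to any bound that tends to infinity, even when the limit is smooth.

**Theorem 3.** *For each $\gamma\in(0,1)$, there is a problem with $n=2$, $\mathcal U=[-1,1]$, bounded Lipschitz $C^\infty$ data and $v_*\in C^\infty$ that has the following property. For every sequence $M_i\ge1$ with $M_i\to\infty$, there is a classical run such that:*

- *$\mu_i(B)\le C_BM_i$ for every ball $B$ and every $i$;*
- *$v_i\to\hat v$ uniformly on $\mathcal X$, where $\hat v$ is the $C^\infty$ VF of a $C^\infty$ policy;*
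- *$\hat v<v_*$ on a half-plane.*

*Proof.* **Step 1: the problem.** Let $\theta$ be a smooth nondecreasing function that equals $-1$ on $(-\infty,-2]$, $0$ on $[-1,0]$, and $5$ on $[1,\infty)$. Let $b\ge0$ be smooth, nonzero and supported in $[1,2]$. Define
$$f(x,u)\doteq\big(1,\ \theta'(x_1)u\big),\qquad R(x)\doteq b(x_1)\tanh x_2,\qquad m(x_1)\doteq\int_0^\infty e^{-\lambda t}b(x_1+t)\,dt .$$
The coordinate $x_2$ stops moving before any reward is collected. The return is therefore $m(x_1)$ times the hyperbolic tangent of its final value. Hence $u\equiv1$ is optimal, and
$$v_*(x)=m(x_1)\tanh\big(x_2+5-\theta(x_1)\big).$$
In the variables $s=\theta(x_1)$ and $y=x_2$, the motion is $dy/ds=u$, ending at $s=5$.

**Step 2: one trap.** Choose smooth functions $\zeta_1,\zeta_2$ with values in $[0,1]$ such that

- $\zeta_1(s)=1$ for $s\le-1$ and $\zeta_1(s)=0$ for $s\ge0$;
- $\zeta_2(y)=1$ for $|y|\le1/2$ and $\zeta_2(y)=0$ for $|y|\ge1$.

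With $\zeta\doteq\zeta_1(s)\zeta_2(y)$, put
$$\omega(s,y)\doteq1-\zeta-\zeta\,\frac{y}{\big(y^2+(s+2)_+^4\big)^{1/4}},$$
where the fraction is zero on the ray $\Gamma\doteq\{y=0,\ s\le-2\}$. The fraction is increasing in $y$, with absolute value at most $|y|^{1/2}$. It follows that:

- (W1) $\omega$ is continuous, $|\omega|\le1$, and $\omega=1$ outside $\{s<0,\ |y|<1\}$.
- (W2) Off $\Gamma$, $\omega$ is $C^1$ and $\partial_y\omega\le C$.
- (W3) $\omega(s,0)=0$ for $s\le-1$, and $\partial_y\omega(s,0)=-1/(s+2)$ for $-2<s\le-1$.
- (W4) $\omega\ge|y|^{1/2}$ for $s\le-2$ and $-1\le y\le0$. Thus a solution of $dy/ds=\omega$ that reaches $y=-1$ by time $-4$ meets $\Gamma$.

**Step 3: the policies.** Put $w_0\doteq1$. Set $w_{i+1}\doteq w_i/2$ if $2/w_i\le\inf_{j>i}M_j$, and $w_{i+1}\doteq w_i$ otherwise. Then $w_i\to0$ and $1/w_i\le M_i$. Define
$$\eta_i\doteq2^{-i-4}\le\frac{w_i}{16},\qquad
\Delta_i\doteq\begin{cases}8\eta_i&\text{if }w_{i+1}=w_i,\\2w_i&\text{otherwise,}\end{cases}\qquad
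\sigma_i\doteq\sum_{j\ge i}\Delta_j .$$
We have $\sigma_0\le5$ and $\sigma_i\to0$. Let $\Lambda_i\doteq w_i\mathbb Z-3\sum_{j<i}\eta_j$, and set
$$u_i(s,y)\doteq\omega\Big(\frac{s-\sigma_i}{\eta_i},\frac{y-\bar y}{\eta_i}\Big),\qquad\pi_i(x)\doteq u_i(\theta(x_1),x_2),$$
where $\bar y$ is a point of $\Lambda_i$ nearest to $y$.

By (W1) and (W2), $u_i$ is continuous and one-sided Lipschitz in $y$. Forward solutions of $dy/ds=u_i$, and of the closed loop under $\pi_i$, are therefore unique and continuous in their initial data, and they preserve the order in $y$. Let $Z_i(s,y)$ be the position at time $5$ of the solution from $(s,y)$. The VF of $\pi_i$ is
$$v_i(x)=m(x_1)\tanh Z_i(\theta(x_1),x_2).$$

The divergence $\theta'\,\partial_yu_i$ vanishes outside strips of width $2\eta_i$ around $\Lambda_i$, and is at most $C/\eta_i$ inside them. Hence $\mu_i(B)\le C_B/w_i\le C_BM_i$.

**Step 4: differentiability.** Put $s_i\doteq\sigma_i-2\eta_i$. Let $E_i$ be the set of points $(s,y)$ with $s\le s_i$ whose solution lies in $\Lambda_i$ at time $s_i$. This set is closed, and the restriction of $Z_i$ to it is locally constant.

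By (W3), solutions starting outside $E_i$ avoid all the singular rays. Thus $Z_i$ is $C^1$ outside $E_i$, with
$$\partial_yZ_i=\exp\int_s^5\partial_yu_i(r,Y_r)\,dr,\qquad\partial_sZ_i=-u_i\,\partial_yZ_i,$$
where $Y$ is the solution from $(s,y)$.

Let $(s,y)$ approach a point of $E_i$ from outside, and fix $0<\delta<\eta_i$. On $[s_i+\delta,s_i+\eta_i]$, the solution converges uniformly to a constant in $\Lambda_i$, where $\partial_yu_i=-1/(r-s_i)$. Since $\partial_yu_i\le C/\eta_i$ at all other times, the integral has upper limit at most $C'-\ln(\eta_i/\delta)$, with $C'$ independent of $\delta$. Letting $\delta\to0$ shows that $\nabla Z_i\to0$.

Now join a nearby point to the given point of $E_i$ by a segment, and apply the mean value theorem up to the first point of $E_i$ on that segment. This shows that $Z_i$ has derivative zero at the given point. Hence $Z_i\in C^1$, with $\nabla Z_i=0$ on $E_i$, and so $v_i\in C^1$.

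**Step 5: policy improvement.** Since $\partial_yZ_i\ge0$, the action $1$ is always greedy for $v_i$. On $E_i$, every action is greedy. It suffices to prove that $u_{i+1}(s,y)\ne1$ implies $(s,y)\in E_i$.

At such a point, $s<\sigma_i-\Delta_i$ and $\operatorname{dist}(y,\Lambda_{i+1})<\eta_i$. Let $y'$ be the first point of $\Lambda_i$ above $y$. Then $y'-y$ lies in $(2\eta_i,4\eta_i)$ or, only if the spacing was halved, in $(w_i/2+2\eta_i,\ w_i/2+4\eta_i)$. In every case,
$$\eta_i<y'-y<w_i-\eta_i\qquad\text{and}\qquad y'-y\le\Delta_i-4\eta_i .$$
The solution under $u_i$ therefore moves at unit speed to $y'-\eta_i$, and arrives before time $\sigma_i-4\eta_i$. By (W4) and (W3), it is at $y'$ at time $s_i$. Thus $(s,y)\in E_i$, and the run is classical.

**Step 6: the limit.** For $s\ge\sigma_i$, we have $Z_i=y+5-s$. A solution starting earlier cannot cross $\Lambda_i$ before time $\sigma_i-\eta_i$, by (W3). It therefore moves by at most $w_i+\eta_i$ up to time $\sigma_i$. Hence
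$$\big|Z_i(s,y)-(y+5-s_+)\big|\le w_i+\eta_i+\sigma_i\to0 .$$
Since $m$ is bounded, $v_i$ converges uniformly to
$$\hat v(x)=m(x_1)\tanh\big(x_2+5-\theta(x_1)_+\big).$$
This function is smooth because $\theta$ vanishes on $[-1,0]$. It is the VF of any smooth policy $\hat\pi(x_1)$ that equals $0$ for $x_1\le-1$ and $1$ for $x_1\ge0$. For $x_1\le-2$, we have $m>0$ and $\theta=-1$, so $\hat v<v_*$. ∎

In this problem, condition (a) holds, all VFs are bounded, and $u\equiv1$ is greedy for every differentiable VF. By Lemma 1's verification argument, $v_*$ is the only $C^1$ VF that solves the HJB equation. Thus (b) cannot simply be deleted from [11, Theorem 1], when its standing differentiability assumption is imposed on the generated VFs rather than on those of all admissible policies. Whether a smooth limit must be optimal when the greedy action is always unique is not settled here.
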